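# Loss of Practical Safety under Minimum-Torque Sampled-Data Control Barrier Function Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampled-Data Control Barrier Functions (SD-CBFs) turn a configuration constraint on a robot into a convex program, with the aim that safety violations vanish with the sample period $h$. We show that this can fail for the double pendulum and midpoint-rule controller on which the method was demonstrated. Let the safe set be a sufficiently small disk. From a fixed safe state with large tangential speed, the robot then leaves the disk by a fixed distance within a fixed time, for every small $h$. The cause is the norm placed on torque. For fully actuated mechanical systems, consider all strongly concave barriers and all safe initial states that meet the barrier's derivative condition. We prove that speeds stay bounded on finite horizons as $h\to0$ if and only if the metric induced by the cost is conformal to a Killing tensor of the kinetic energy. With two degrees of freedom, every other weighting of torque admits speeds of order $1/h$, even with the exact discrete time model. Finally, with zero nominal input, weighting the midpoint controller by the inverse inertia keeps violations $O(h^2)$ for all time from safe states of bounded speed.

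## I. Introduction

Safety-critical controllers run on digital hardware, and the exact sampled dynamics of a nonlinear plant are seldom available. It therefore matters whether a design based on an approximate model becomes safe once sampling is fast enough.

Taylor, Dorobantu, Cosner, Yue, and Ames [1] call this property *practical safety*. They prove it for controllers that satisfy a barrier inequality on a one-step consistent model, and they prove consistency for controllers that are bounded uniformly in $h$ over a compact set. They also give a convex controller for configuration constraints and test it on a double pendulum. Configuration constraints leave velocity unrestricted, so the consistency result does not cover that controller. The later method of [2] likewise assumes bounds on the vector field and the prediction error. We ask whether the convex controller is practically safe without such assumptions.

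Several related failures are known. High-gain designs on approximate models can destabilize the exact system [3], sampling introduces zeros [4], and continuous time safety filters can have divergent internal dynamics [5]. Closest to our mechanism, torque minimization for redundant manipulators under equality constraints can be unstable [6], [7] and can diverge in finite time [8]. The inertia weighting of Gauss's principle is a classical alternative there [9], and energy-based barriers [10] control speed by shrinking the safe set. To our knowledge, these works neither classify the costs that keep speed bounded under all convex constraints nor exhibit a violation that persists as $h\to0$ under the controller of [1].

Section II describes the closed loop over one sample period. Section III introduces *accelerating loops* and uses them to classify the costs that keep speed bounded.

Our main result, in Section IV, is that the controller of [1] is not practically safe for the double pendulum of [1] on small disks, even for one initial state and a finite horizon. No theorem of [1] is contradicted. The example shows that its consistency hypothesis cannot be removed for the controller it proposes. Section V gives a change of cost that restores safety from bounded initial speeds. We prove the main result where it is stated and defer the remaining proofs to the appendix.

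## II. Sampled-Data Control of Mechanical Systems

Consider the fully actuated Lagrangian system
$$D(q)\ddot q+C(q,\dot q)\dot q+G(q)=u,\qquad q,u\in\mathbb R^m, \tag{1}$$
with state $x=(q,v)$, $v=\dot q$. All data are smooth, $D$ is uniformly positive definite, and $G=\nabla P$ is bounded. Solutions under constant inputs therefore exist for all time. Let $B=D^{-1}$, and let $a(\cdot,\cdot)$ be the $q$-dependent symmetric bilinear map with $a(v,v)=-BC(q,v)v$. *Free motions* are the solutions of $\ddot q=a(\dot q,\dot q)$.

A *barrier* is a smooth, strongly concave function $s:\mathbb R^m\to\mathbb R$ with $\max s>0$. Its safe set is $\mathcal C=\{(q,v):s(q)\ge0\}$, and $d_{\mathcal C}$ is the distance to $\mathcal C$.

A *model* $\hat q(x,u)$ predicts the configuration after $u$ is held for time $h$. We allow any explicit Runge-Kutta method whose Butcher coefficients satisfy $\beta:=\sum_{i,j}b_ia_{i,j}>0$. We also allow the exact flow, for which we set $\beta=1/2$. For two stages,
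$$\hat q=q+hv+\beta h^2\big(a(v,v)+B(u-G)\big), \tag{2}$$
and the midpoint rule has $\beta=1/2$.

Fix $\alpha>0$, a smooth positive definite weight $W(q)$, and a smooth nominal controller $k_d(q,v)$ that is affine in $v$, such as zero or a PD law. The input held on $[kh,(k+1)h)$ is
$$u_k\in\operatorname*{argmin}_u\ (u-k_d)^\top W(u-k_d)\quad\text{s.t.}\quad s(\hat q(x_k,u))\ge(1-\alpha h)s(q_k). \tag{3}$$
With $W=I$ and two stages, this is the controller (SD-CBF-OP) of [1]. For other models any minimizer may be chosen, and the lemmas below show that one exists at every state we use.

**Definition 1** (*Weak Practical Safety*). A state is *compatible* if $s(q)\ge0$ and $\nabla s\cdot v+\alpha s\ge0$. The controller (3) is *weakly practically safe* if, for every compatible $x_0$ and all $T,R>0$, the exact closed loop satisfies $d_{\mathcal C}(x_k)\le R$ for $kh\le T$ whenever $h$ is small enough.

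*Remark 1.* Practical safety in [1] requires this bound for all time, uniformly over $x_0\in\mathcal C$. It thus implies weak practical safety. A counterexample to Definition 1 cannot use initial speeds or horizons that grow as $h\to0$.

We use the notation
$$b=-s,\quad n=\nabla b,\quad H=\nabla^2b,\quad f=B(k_d-G),\quad M=DWD,\quad e=\frac{M^{-1}n}{n^\top M^{-1}n}.$$
The metric $|v|_M^2=v^\top Mv$ is the cost expressed in accelerations. With $\partial_v$ denoting the derivative in $q$ along $v$, define
$$L(v)=\frac{\tfrac12v^\top(\partial_vM)v+v^\top Ma(v,v)}{|v|_M^2},\qquad \kappa(v)=H(v,v)+n\cdot a(v,v), \tag{4}$$
and $L(0)=0$. Along free motions, $L=\frac{d}{dt}\log|v|_M$ and $\kappa=\ddot b$.

At a sample, let
$$w=hv,\qquad \nu=n\cdot w-\alpha hs,\qquad A^\circ=a(w,w)+h^2f,\qquad \delta=1-1/\beta.$$
Let $A$ be $h^2$ times the acceleration just after the sample. A superscript $+$ marks values at the next sample.

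**Lemma 1.** *Let $q$ range over a compact set on which $n\ne0$, and fix $\Lambda>0$. Suppose $r=|w|+h$ is small enough and $\nu\le\Lambda r^2$. Then (3) has a minimizer, and every minimizer satisfies*
$$A=A^\circ-\lambda e+O(r^3),\qquad \lambda:=\max\Big\{0,\ \tfrac1\beta\big(\nu+\tfrac12H(w,w)\big)+n\cdot A^\circ\Big\}=O(r^2), \tag{5}$$
$$\hat q=q+w+\beta A+O(r^3),\quad q^+=q+w+\tfrac12A+O(r^3),\quad w^+=w+A+O(r^3), \tag{6}$$
$$\nu^+=\min\Big\{\nu+H(w,w)+n\cdot A^\circ,\ \delta\nu+\big(1-\tfrac1{2\beta}\big)H(w,w)\Big\}+\alpha h\,n\cdot w+O(r^3), \tag{7}$$
$$(|w|_M^2)^+=|w|_M^2\big(1+2L(w)\big)+2h^2w^\top Mf-\frac{2\lambda\,n\cdot w}{n^\top M^{-1}n}+O(r^4). \tag{8}$$

The next lemma shows that safety can be lost only through unbounded speed.

**Lemma 2.** *Fix a barrier and $V^*,\Lambda_0>0$. Suppose $s(q_0)\ge-\Lambda_0h^2$ and $\nu_0\le\Lambda_0h^2$, with $h$ small enough. As long as $|v_0|,\dots,|v_k|\le V^*$, we have*
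$$u_k=O(1),\qquad \nu_{k+1}\le O(h^2),\qquad s(q_{k+1})\ge-O(h).$$
*If $\beta=1/2$, the last bound is $-O(h^2)$. The constants do not depend on $k$. The expansions (5), (6) and (8) hold at these steps, with the $\lambda$ terms omitted near the maximizer of $s$.*

## III. Accelerating Loops

In this section we identify the weights for which speed stays bounded.

**Definition 2** (*Killing Weight*). The weight $W$ is *Killing* if, for some smooth $\psi(q)$, the quantity $e^{-2\psi}|v|_M^2$ is constant along every free motion. Equivalently, $L(v)=\nabla\psi\cdot v$.

This says that $e^{-2\psi}M$ is a Killing tensor of the metric $D$. The weight $W=D^{-1}$ is always Killing. So is every weight when $m=1$, and every constant weight when $D$ is constant.

**Definition 3** (*Accelerating Loop*). Consider a closed curve in $\{s=\sigma\}$, where $0\le\sigma<\max s$, with $M$-arclength $\ell$ and tangent $\tau=dq/d\ell$. It is an *accelerating loop* if
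$$\frac{d\tau}{d\ell}=a(\tau,\tau)-\kappa(\tau)e-L(\tau)\tau,\qquad \kappa(\tau)>0,\qquad \Gamma:=\oint L(\tau)\,d\ell>0. \tag{9}$$

*Remark 2.* The differential equation describes fast sliding along a level set. The condition $\kappa>0$ says that the robot presses outward, and $e^\Gamma$ is the factor by which speed grows per lap. For $m=2$ the equation holds on every level curve, since both sides have the same products with $n$ and with $M\tau$.

**Lemma 3.** *If $W$ is not Killing, then some barrier has an accelerating loop at level $\sigma=0$.*

**Theorem 1.** *Fix a system (1) of any dimension, a model, $\alpha$, and $k_d$.*

1. *Suppose $W$ is Killing. For every barrier and all $V,T>0$ there is a $K$ such that, for small $h$, every trajectory from a compatible state with $|v_0|\le V$ satisfies $|v_k|+|u_k|\le K$ and $s(q_k)\ge-Kh$ for $kh\le T$. If $\beta=1/2$, then $s(q_k)\ge-Kh^2$.*
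2. *Suppose $W$ is not Killing. Then there are a barrier, a compatible state, and a time $T$ such that, for every $V^*$, the speed exceeds $V^*$ by time $T$ whenever $h$ is small enough.*

For $m=2$ we can follow the trajectory until it moves a fixed distance per sample. Extend $\tau$ to a thin annulus around the loop as the $M$-unit tangent to the level curves. There, abbreviate $L=L(\tau)$ and $\kappa=\kappa(\tau)$, and put $\omega=|w|_M$.

**Lemma 4.** *Let $m=2$, and let $q_0$ lie on an accelerating loop at level $\sigma$. Let $\varepsilon$ be small enough, $V\ge1/\varepsilon$, and $h<\varepsilon/V$. The trajectory from $(q_0,V\tau(q_0))$ reaches a first index $N$ with $\omega_N>\varepsilon$. For $k<N$,*
$$h=O(\varepsilon\omega),\qquad s-\sigma=O(\varepsilon),\qquad \nu\le O(\omega^2),\qquad w=\omega\tau+O(h+\omega^2), \tag{10}$$
$$\omega^+=\omega\big(1+\omega L+O(h+\omega^2)\big). \tag{11}$$
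*Moreover, for some $c>0$ and all $k\le N$,*
$$Nh=O(1/V),\qquad c\varepsilon-O(hV)\le\sum_{j<N}\omega_j^2=O(\varepsilon),\qquad \sum_{j<k}\omega_j^3=O(\omega_k^2). \tag{12}$$
*All constants are independent of $\varepsilon$, $V$, $h$, and $k$.*

**Theorem 2.** *Let $m=2$, fix any model, and suppose the barrier has an accelerating loop at level $\sigma$. There are $c,K,V_0>0$ with the following property. For $q_0$ on the loop, $V\ge V_0$, and all small enough $h$, the trajectory from $(q_0,V\tau(q_0))$ has a sample $N$ with*
$$Nh\le K/V,\qquad |v_N|\ge c/h.$$
*If $\sigma=0$ and $\beta>1/2$, then also $d_{\mathcal C}(x_N)\ge c$.*

Together with Lemma 3 and Theorem 1, this gives an exact criterion for safety when $m=2$ and $\beta>1/2$. In that case (3) is weakly practically safe for every barrier if and only if $W$ is Killing.

## IV. Loss of Practical Safety

In this section we treat the midpoint rule. It is more delicate, because the leading prediction error cancels and the normal velocity has a nearly undamped alternating mode, the sampling zero at $-1$ [4].

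The double pendulum of [1] has $q=(\theta_1,\theta_2)$ and
$$D=\begin{bmatrix}3+2\cos\theta_2&1+\cos\theta_2\\1+\cos\theta_2&1\end{bmatrix},\qquad C(q,v)v=\sin\theta_2\begin{bmatrix}-(2v_1+v_2)v_2\\v_1^2\end{bmatrix}, \tag{13}$$
with potential $P=2\cos\theta_1+\cos(\theta_1+\theta_2)$. Define
$$J_1=2a(\tau,e)+(\partial_\tau B)De,\qquad J_0=(\partial_\tau a)(\tau,\tau)+2a\big(\tau,a(\tau,\tau)\big)-\kappa J_1,$$
$$\mu=n\cdot J_1+H(\tau,e)-2L.$$

**Lemma 5.** *Take (13), $W=I$, and $s=\rho^2-|q|^2$. On the counterclockwise circle $|q|=\rho$, as $\rho\to0$, we have $\kappa=2|\tau|^2+O(\rho^2)$, $L=O(\rho)$, and $n\cdot J_0=O(\rho)$. Up to errors $O(\rho^4)$,*
$$\Gamma=\frac{\pi}{12}\rho^2,\qquad \oint\mu\,d\ell=-\frac{2\pi}{9}\rho^2,\qquad \oint n\cdot J_0\,d\ell=\frac{53\pi}{18}\rho^2. \tag{14}$$

The three signs will show that speed grows, that the alternating mode stays small, and that prediction errors accumulate outward.

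**Theorem 3.** *Consider (13) under the controller (3) with the midpoint rule, $W=I$, any $\alpha>0$, and any smooth $k_d$ affine in $v$, including $k_d=0$. Let $s=\rho^2-|q|^2$ with $\rho>0$ small enough. There are $R,K,V_0>0$ such that, for every $V\ge V_0$ and all small enough $h$, the trajectory from the compatible state*
$$q_0=(\rho,0),\qquad v_0=(0,V)$$
*satisfies $d_{\mathcal C}(x_N)\ge R$ at a sample time $Nh\le K/V$. In particular, the controller is not weakly practically safe, and hence not practically safe.*

*Proof.* Fix a small $\rho$. By Lemma 5 the boundary circle is an accelerating loop. After rescaling $V$ by a constant, $v_0=V\tau(q_0)$, so Lemma 4 applies. The constants below may depend on $\rho$, but not on $\varepsilon,V,h,k$.

Let $\chi=\nu/\omega^2$, and let $\kappa_0>0$ be a lower bound for $\kappa$ on the annulus. We show by induction that
$$|\chi_k|\le\kappa_0/4,\qquad |b(q_k)|\le\omega_k \tag{15}$$
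for $k\le N$. Both left sides vanish at $k=0$. Assume (15) up to some $k<N$.

**Step 1: One sample period.** By (15), $n\cdot w=\nu-\alpha hb=O(\omega^2)$, so $w=\omega\tau+O(\omega^2)$. For the nominal input,
$$b(\hat q)-(1-\alpha h)b=\omega^2\big(\chi+\kappa/2+O(\varepsilon)\big)>0.$$
The constraint is therefore active, and (5) gives
$$A=\omega^2\big(a(\tau,\tau)-(\kappa+2\chi)e\big)+O(h\omega+\omega^3).$$

Let $\varphi(t)=q(kh+ht)$ for $t\in[0,1]$. Differentiating (1) with $u$ constant shows that $\varphi^{(j)}=O(\omega^j)$ for $1\le j\le4$. It also gives
$$\begin{aligned}J:=\varphi^{(3)}(0)&=(\partial_wa)(w,w)+2a(w,A)+(\partial_wB)D\big(A-a(w,w)\big)+O(h^2\omega)\\&=\omega^3(J_0-2\chi J_1)+O(h\omega^2+\omega^4).\end{aligned}$$
By (2), $\hat q=q+w+A/2$ exactly, so $q^+=\hat q+J/6+O(\omega^4)$. Since the constraint is active,
$$b^+=(1-\alpha h)b+\tfrac16n\cdot J+O(\omega^4). \tag{16}$$

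For $g=b\circ\varphi$, Taylor's theorem gives
$$\dot g(0)+\dot g(1)=2(b^+-b)+\tfrac16g^{(3)}(0)+O(\omega^4).$$
Here $g^{(3)}(0)=n\cdot J+3H(w,A)$, because $b$ is quadratic. Add $\alpha h(b+b^+)$ to both sides and use (16). Since $h(b^+-b)=O(h\omega^2)$, we obtain
$$\nu+\nu^+=\tfrac12\big(n\cdot J+H(w,A)\big)+O(h\omega^2+\omega^4).$$
Substituting for $A$ and $J$, and dividing by $(\omega^+)^2$ using (11), yields
$$\chi^+=-(1+\omega\mu)\chi+\omega d+O(h+\omega^2), \tag{17}$$
where $d=\tfrac12\big(n\cdot J_0+H(\tau,a(\tau,\tau)-\kappa e)\big)$ is a smooth function of $q$.

**Step 2: The alternating mode stays small.** Since $\oint\mu\,d\ell<0$, there is a smooth $\Psi$ on the annulus such that $\mu-\partial_\tau\Psi$ is a negative constant on the circle. By (10), it is negative along the trajectory when $\varepsilon$ is small. For $\xi=(\chi-\omega d/2)\exp(-\Psi)$, equation (17) becomes
$$\xi^+=-\big(1+\omega(\mu-\partial_\tau\Psi)\big)\xi+O(h+\omega^2).$$
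Thus $|\xi^+|\le|\xi|+O(h+\omega^2)$. Since $\xi_0=O(\varepsilon)$, (12) gives $\chi_{k+1}=O(\varepsilon)$. By (16) and (12), $b(q_{k+1})=O(\omega_{k+1}^2)$. For small $\varepsilon$ this closes the induction.

**Step 3: Errors accumulate outward.** As $\chi=O(\varepsilon)$, equation (16) now reads
$$b^+=(1-\alpha h)b+\omega^3\big(\tfrac16n\cdot J_0+O(\varepsilon)\big). \tag{18}$$
Let $\ell_0=O(\rho)$ be the length of the circle. On the circle, the equation $\partial_\tau Z+2LZ=\tfrac16n\cdot J_0$ has the periodic solution
$$Z(\ell)=\frac1{6(1-\exp(-2\Gamma))}\int_{\ell-\ell_0}^{\ell}\exp\Big(-2\int_{\ell'}^{\ell}L\Big)\,(n\cdot J_0)(\ell')\,d\ell'.$$
By Lemma 5 the exponential weight is $1+O(\rho^2)$, and
$$Z=\frac{53}{18}+O(\rho^2).$$
Having chosen $\rho$ small, we may extend $Z$ smoothly to the annulus with $Z\ge2$.

By (10) and (11), $(Z\omega^2)^+-Z\omega^2=\omega^3\big(\tfrac16n\cdot J_0+O(\varepsilon)\big)$. Subtracting this from (18) and using $h=O(\varepsilon\omega)$ gives
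$$(b-Z\omega^2)^+=(1-\alpha h)(b-Z\omega^2)+O(\varepsilon\omega^3).$$
Summing with (12),
$$b(q_N)\ge\big(2-O(\varepsilon)\big)\omega_N^2-O(h^2V^2).$$
Fix $\varepsilon$ small, then $V\ge1/\varepsilon$, and then take $h$ small. Since $\omega_N>\varepsilon$, we get $|q_N|^2\ge\rho^2+\varepsilon^2$. The theorem follows with $R=\sqrt{\rho^2+\varepsilon^2}-\rho$, and the time bound comes from (12). ∎

*Remark 3.* This example meets the hypotheses of Theorems 4 and 5 of [1]. The program is convex, it is always feasible because $\hat q$ ranges over $\mathbb R^2$, and every controller is admissible. Hence $s$ is a Sampled-Data Barrier Function for the approximate closed loop, and one-step consistency is the only hypothesis of [1, Theorem 3] that fails.

*Remark 4.* The simulations in [1] use $s=1-|q|^2$. Small circles are level curves of this barrier too. By Lemma 5 and Theorem 2, that very controller therefore reaches speeds of order $1/h$ in bounded time from fixed compatible states. We do not claim that it leaves the unit disk, or that the initial speeds simulated in [1] are large enough to trigger the effect.

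## V. Control Synthesis

By Theorem 1, no choice of model prevents the growth in speed, so the cost must change. Killing weights suffice on finite horizons. The weight given by Gauss's principle [9] does more, and it leaves the convex constraint of [1] unchanged.

**Theorem 4.** *Consider any system (1) and any barrier, with the midpoint rule, $k_d=0$, and $W=D^{-1}$. For every $V>0$ there are $K,h^*>0$ such that, for $h<h^*$, every trajectory with $x_0\in\mathcal C$ and $|v_0|\le V$ satisfies*
$$|v_k|\le K,\qquad s(q_k)\ge-Kh^2\qquad\text{for all }k\ge0.$$

The initial state need not be compatible. In the example of Theorem 3 with $k_d=0$, replacing $u^\top u$ by $u^\top D^{-1}u$ thus reduces the violation from a constant to $O(h^2)$.

## VI. Conclusion

Fast sampling does not by itself make the convex SD-CBF controller safe, even for a fully actuated two-link robot on a disk. Speeds stay bounded on finite horizons, for all strongly concave barriers and compatible initial states, exactly when the torque weight is Killing. We have not computed numerical thresholds for $\rho$ and $V_0$. For $m\ge3$ we have shown that other weights produce unbounded speeds, but we have not proved a rate or a loss of safety.

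## Appendix

### A. Proof of Lemma 1

Parametrize inputs by $A$. The cost is then $h^{-4}|A-A^\circ|_M^2$. Rescale time so that the sample period is one.

If $A=O(r^2)$, then $h^2u=O(r^2)$. Throughout the period, and at every Runge-Kutta stage, the position is then $q+O(r)$, the velocity is $w+O(r^2)$, and the acceleration is $A+O(r^3)$. The derivative of this acceleration in $A$ is $I+O(r)$. This gives (6). It also shows that $g(A)=b(\hat q)-(1-\alpha h)b(q)$ satisfies
$$g(A)=\nu+\beta n\cdot A+\tfrac12H(w,w)+O(r^3),\qquad \nabla g=\beta n+O(r).$$

For a large constant $K$, the point $A^\circ-Kr^2e$ is feasible. Minimizers therefore exist, and all of them are $O(r^2)$.

If $g(A^\circ)\le0$, then $A=A^\circ$ and $\lambda=O(r^3)$. Otherwise $g(A)=0$, and the multiplier rule gives $A=A^\circ-\tilde\lambda e+O(r^3)$ with $0\le\tilde\lambda=O(r^2)$. Substituting into $g(A)=0$ gives $\tilde\lambda=\lambda+O(r^3)$. This proves (5).

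Finally, (6) implies
$$\nu^+=\nu+n\cdot A+H(w,w)+\alpha h\,n\cdot w+O(r^3),$$
$$(|w|_M^2)^+=|w|_M^2+w^\top(\partial_wM)w+2w^\top MA+O(r^4).$$
Inserting (5) yields (7) and (8). ∎

### B. Proof of Lemma 2

We argue by induction within the compact set $\{s\ge-1\}$, assuming $\nu\le\Lambda h^2$. On a small ball around the maximizer of $s$ we have $|n|V^*\le\alpha s/2$, so $\nu\le-ch$. There the nominal input is feasible and $\nu^+<0$.

Elsewhere Lemma 1 applies with $r=O(h)$, so $u=O(1)$. By (7),
$$\nu^+\le\min\{\nu,\delta\nu\}+Kh^2+O(h^3)\le\big(\max\{\delta,0\}\Lambda+K\big)h^2+O(h^3),$$
where $K$ is independent of $\Lambda$. Since $\delta<1$, the bound on $\nu$ is preserved for a large $\Lambda\ge\Lambda_0$ and small $h$.

By (6), $q^+-\hat q=(\tfrac12-\beta)A+O(h^3)$. Hence $s^+\ge(1-\alpha h)s-O(h^2)$, with error $O(h^3)$ when $\beta=1/2$. Summing the geometric series gives the bounds on $s$ and keeps $s\ge-1$. ∎

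### C. Proof of Lemma 3

We first find a point $q_*$ and a closed planar curve $\gamma$ of positive curvature such that $\oint L(dq)\ne0$ on $q_*+r\gamma$ for all small $r>0$. Note that $L$ is odd and homogeneous of degree one in $v$.

If $L$ is linear in $v$ at every point, then it is a one-form. It is not exact, so it is not closed, and small circles in a suitable plane work by Stokes' theorem.

Otherwise $L$ is nonlinear on some plane at some $q_*$. The function $\vartheta\mapsto L(\cos\vartheta,\sin\vartheta)$ has mean zero and a nonzero Fourier coefficient of some order $j\ge2$. Take the closed convex curve whose radius of curvature at tangent angle $\vartheta$ is $1+\tfrac12\cos(j\vartheta-\vartheta_0)$. For suitable $\vartheta_0$, the integral is $cr+O(r^2)$ with $c\ne0$.

Orient $\gamma$ so that the integral is positive. Use affine coordinates $(y,y_\perp)\in\mathbb R^2\times\mathbb R^{m-2}$ in which $q_*=0$ and $M(0)=I$, with $\gamma$ surrounding the origin in $\{y_\perp=0\}$.

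Let $g$ be the gauge function of the region enclosed by $\gamma$. Let $\Theta$ be smooth, convex, nondecreasing, constant near $0$, and the identity on $[1/2,\infty)$. For small $\eta>0$, the function
$$b_0(y)=\Theta\big(g(y)^2-\eta|y|^2\big)+\eta|y|^2-1$$
is smooth and strongly convex, vanishes on $\gamma$, and is negative at $0$.

Along $r\gamma$, put $E=a(\tau,\tau)-L(\tau)\tau-d\tau/d\ell$. Differentiating $|\tau|_M=1$ gives $\tau^\top ME=0$. As a function on $\gamma$, $rME$ is smooth in $r$ up to $r=0$, where it equals the curvature times the outward normal in the plane. Thus $ME$ is a positive multiple of $(\nabla b_0,\eta_r)$, with $\eta_r=O(r)$ in $C^2$.

Extend $\eta_r$ smoothly to the plane with compact support and the same bound. Choose a cutoff $\zeta$ equal to one near $0$, and set
$$b(ry,ry_\perp)=b_0(y)+|y_\perp|^2+\zeta(y_\perp)\,y_\perp\cdot\eta_r(y).$$
For small $r$, $s=-b$ is a barrier that vanishes on $r\gamma$, and $E$ is a positive multiple of $e$ there. The multiple is $n\cdot E=\kappa(\tau)$, as follows by differentiating $n\cdot\tau=0$. This proves (9). ∎

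### D. Proof of Theorem 1

*Part 1.* Multiplying $W$ by $\exp(-2\psi)$ does not change (3), so assume $L=0$. Apply Lemma 2 with a bound $V^*$ to be chosen.

If $\lambda>0$, then $\nu\ge-O(h^2)$ by (5), so $n\cdot w=\nu+\alpha hs\ge-O(h^2)$. For $Y=1+|v|_M^2$, equation (8) therefore gives
$$Y^+\le(1+K_0h)Y+O(h^2).$$
Here $K_0$ is independent of $V^*$, because $f$ is affine in $v$. Hence $Y_k\le\exp(K_0T)Y_0+O(h)$ for $kh\le T$. Choose $V^*$ strictly above the speeds allowed by $Y\le\exp(K_0T)Y_0+1$ on $\{s\ge-1\}$. For small $h$ the bound $V^*$ is never exceeded, and Lemma 2 gives the claim.

*Part 2.* Take the barrier from Lemma 3. On $\{s=0,\ n\cdot v=0\}$, consider the sliding equation
$$\dot v=a(v,v)+f-\big(\kappa(v)+n\cdot f\big)e. \tag{19}$$
Put $z=1/|v|_M$, $\tau=zv$, $d\ell=dt/z$, and $F=z^2f(q,\tau/z)$. The function $F$ extends smoothly across $z=0$ and vanishes there. With $\tilde L=L(\tau)+\tau^\top MF$, equation (19) becomes
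$$\frac{dq}{d\ell}=\tau,\qquad \frac{d\tau}{d\ell}=a(\tau,\tau)+F-\big(\kappa(\tau)+n\cdot F\big)e-\tilde L\tau,\qquad \frac{dz}{d\ell}=-\tilde Lz.$$

The loop is a periodic orbit in $\{z=0\}$. For its linearized return map, $dz$ is a left eigenvector with eigenvalue $\exp(-\Gamma)<1$. Thus $dz$ does not vanish on the stable subspace.

We use the stable manifold theorem in the following form, which needs no hyperbolicity [11]. A fixed point of a smooth local diffeomorphism has a local invariant manifold, tangent to its stable subspace, on which orbits contract exponentially to the point. Here that manifold contains points with $z>0$ arbitrarily near the loop. Such a point gives a solution of (19) along which $\kappa(v)+n\cdot f>0$ and whose speed diverges at the finite time $T_0=\int_0^\infty z\,d\ell$. Its initial state $x_0$ is compatible.

Suppose the sampled trajectories from $x_0$ have speed at most $V^*$ up to $T=T_0+1$, along some sequence $h\to0$. By Lemma 2 their linear interpolants are uniformly Lipschitz, and the multipliers $\lambda/h^2$ are bounded. Pass to uniform and weak-$*$ limits, respectively. By (5) and (6), the limit satisfies
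$$\dot q=v,\qquad \dot v=a(v,v)+f-\bar\lambda M^{-1}n,\qquad \bar\nu:=n\cdot v-\alpha s\le0,$$
with $\bar\lambda=0$ almost everywhere on $\{\bar\nu<0\}$. On that set, $\dot{\bar\nu}=\kappa(v)+n\cdot f+\alpha n\cdot v$.

Suppose the limit agrees with the divergent solution up to a time $t_1\in[0,T_0)$. The last expression is positive near $t_1$, so $\bar\nu$ cannot become negative there. Then $\dot s=-\alpha s$, so $s=0$ and $n\cdot v=0$ persist, and differentiating $n\cdot v=0$ recovers (19). By uniqueness, the two solutions agree on all of $[0,T_0)$. This contradicts the bound $V^*$. ∎

### E. Proof of Lemma 4

Choose a smooth $\Phi$ on the annulus such that $L-\partial_\tau\Phi$ equals the constant $\Gamma/\ell_0>0$ on the loop, where $\ell_0$ is its length. Put $y=\omega\exp(-\Phi)$. While $\omega\le\varepsilon$, we prove by induction that
$$|s-\sigma|\le\sqrt\varepsilon,\qquad y\ge y_0,\qquad \tau^\top Mw>0,\qquad -\Lambda_-\omega^2-\alpha\sigma h\le\nu\le\Lambda_+\omega^2.$$
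These hold at $k=0$. They imply $h=O(\varepsilon\omega)$ and $n\cdot w=O(h+\omega^2)$, and hence $w=\omega\tau+O(h+\omega^2)$. Then (8) gives (11), (6) preserves the sign of $\tau^\top Mw$, and (7) gives
$$\nu^+=\min\{\nu+\kappa\omega^2,\ \delta\nu+\zeta\omega^2\}+O(\varepsilon\omega^2),\qquad \zeta:=\big(1-\tfrac1{2\beta}\big)H(\tau,\tau). \tag{20}$$

As in Lemma 2, for large $\Lambda_+$ the minimum is at most $(\Lambda_+-1)\omega^2$. Its first argument exceeds the lower bound on $\nu$ by at least $\kappa\omega^2$. For the second argument, $\delta\nu\ge-\delta\Lambda_-\omega^2-\alpha\sigma h$ if $\delta\ge0$, and $\delta\nu\ge-|\delta|\Lambda_+\omega^2$ if $\delta<0$. It therefore exceeds the lower bound by $\omega^2$ once $\Lambda_-$ is large. For small $\varepsilon$, these margins absorb both the error in (20) and the change $\omega^+=\omega(1+O(\varepsilon))$.

By (11), $y^+=y\big(1+\omega(\Gamma/\ell_0+O(\sqrt\varepsilon))\big)$, so
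$$cy^2\le y^+-y\le Ky^2.$$
Telescoping $1/y$ bounds the elapsed time by $O(h/y_0)=O(1/V)$. Telescoping $y$ and $y^2$ gives the other bounds in (12), with the upper bounds valid for every partial sum. Finally, $s^+-s=O(h+\omega^2)$, so $s-\sigma=O(\varepsilon)$. This closes the induction, and the time bound shows that $N$ is finite. ∎

### F. Proof of Theorem 2

Fix a small $\varepsilon$ in Lemma 4. The first claim follows from $\omega_N>\varepsilon$ and (12).

Now let $\sigma=0$ and $\beta>1/2$. Then $|\delta|<1$, and $\zeta$ in (20) is bounded below by a positive constant. For $\chi=\nu/\omega^2\ge0$, equation (20) gives
$$\chi^+=\min\{\chi+\kappa,\ \delta\chi+\zeta\}+O(\varepsilon).$$
We have $\chi_0=0$. If $\delta\ge0$, it follows that $\chi_k\ge c>0$ for $k\ge1$. If $\delta<0$, note that $\zeta$ changes by $O(\varepsilon)$ per step. Induction then gives $0\le\chi\le\zeta+O(\varepsilon)$ and
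$$\chi^+\ge\min\{\kappa,(1-|\delta|)\zeta\}-O(\varepsilon)\ge c.$$

In both cases, (6) yields
$$b^+=(1-\alpha h)b+\tfrac12(\nu+\nu^+)+O(\varepsilon\omega^2)\ge(1-\alpha h)b+c'\omega^2.$$
By (12), $b(q_N)\ge c''\varepsilon$ for small $h$. Since $b$ is locally Lipschitz, $d_{\mathcal C}(x_N)$ is bounded below independently of $h$ and $V$. ∎

### G. Proof of Lemma 5

Write $q=\rho(t_2,-t_1)$ with $t=(\cos\vartheta,\sin\vartheta)$, so that $dq=\rho t\,d\vartheta$ and $\theta_2=-\rho t_1$. Let
$$p=D(0)t=(5t_1+2t_2,\ 2t_1+t_2),\qquad \Delta=|p|^2=17+12\cos2\vartheta+12\sin2\vartheta.$$
We have $D=D(0)+O(\rho^2)$, so the following formulas hold up to terms two orders higher in $\rho$:
$$\tau=t/\sqrt\Delta,\qquad d\ell=\rho\sqrt\Delta\,d\vartheta,$$
$$a(t,t)=\theta_2\big(2t_1^2+2t_1t_2+t_2^2,\ -5t_1^2-4t_1t_2-2t_2^2\big).$$
Also $n=2q$, $H=2I$, $e=O(1/\rho)$, and $\partial_\tau B=O(\rho)$. These give the pointwise estimates. All integrals below are computed up to $O(\rho^4)$.

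Let $\langle\cdot\rangle$ denote the mean over $\vartheta$. Since $17^2-2\cdot12^2=1$, the function $1/\Delta$ is a Poisson kernel. With $z=-\tfrac23(1+i)$ and $j\ge0$,
$$\langle \exp(2ij\vartheta)/\Delta\rangle=z^j,\qquad \langle \exp(2ij\vartheta)/\Delta^2\rangle=(17+j)z^j.$$
These identities give the following means.

| $X$ | $t_1^4$ | $t_1^3t_2$ | $t_1^2t_2^2$ | $t_1t_2^3$ |
|---|---|---|---|---|
| $\langle X/\Delta\rangle$ | $1/24$ | $-1/18$ | $1/8$ | $-5/18$ |
| $\langle X/\Delta^2\rangle$ | $3/8$ | $-8/9$ | $17/8$ | $-46/9$ |

*First integral.* Here $|v|_M=|Dv|$, and free motions satisfy $\frac d{dt}(Dv)=\big(0,-v_1(v_1+v_2)\sin\theta_2\big)$. Therefore
$$\Gamma=2\pi\rho^2\big\langle t_1^2(t_1+t_2)(2t_1+t_2)/\Delta\big\rangle=2\pi\rho^2\cdot\tfrac1{24}.$$

*Second integral.* Since $M^{-1}=B^2$,
$$n\cdot(\partial_\tau B)De+H(\tau,e)=\tfrac12\partial_\tau\log|Bn|^2.$$
The basis $(\tau,e)$ has dual basis $(M\tau,n)$. The trace formula for Christoffel symbols thus gives
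$$\tau^\top Ma(\tau,\tau)+n\cdot a(\tau,e)=\operatorname{tr}a(\tau,\cdot)=-\tfrac12\partial_\tau\log\det D.$$
The logarithmic derivatives integrate to zero, so $\oint\mu\,d\ell=-2\oint\tau^\top Ma(\tau,\tau)\,d\ell-2\Gamma$. By (13),
$$\oint\tau^\top Ma(\tau,\tau)\,d\ell=2\pi\rho^2\big\langle(2t_1^4-9t_1^3t_2-9t_1^2t_2^2-2t_1t_2^3)/\Delta\big\rangle=2\pi\rho^2\cdot\tfrac1{72}.$$
Hence $\oint\mu\,d\ell=-2\pi\rho^2/9$.

*Third integral.* By the differential equation in (9),
$$J_0=\tfrac d{d\ell}\big[a(\tau,\tau)\big]+2L\,a(\tau,\tau)-\kappa(\partial_\tau B)De.$$
The middle term contributes $O(\rho^4)$ to $\oint n\cdot J_0\,d\ell$. After integration by parts, the first term contributes
$$-2\oint\tau\cdot a(\tau,\tau)\,d\ell=4\pi\rho^2\big\langle(2t_1^4-3t_1^3t_2-3t_1^2t_2^2-2t_1t_2^3)/\Delta\big\rangle=\tfrac{31\pi}{18}\rho^2.$$

For the last term, $\partial_\tau B=\tau_2\sin\theta_2\,BSB$ with $S=\begin{bmatrix}2&1\\1&0\end{bmatrix}$. To leading order, $Bq=\rho(p_2,-p_1)$ and $SB^2q=\rho(-p_1,2p_1+p_2)$. Hence
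$$n\cdot(\partial_\tau B)De=2\rho\,t_1t_2\,p_1(p_1+p_2)/\Delta^{3/2}.$$
With $\kappa=2/\Delta$ to leading order, this term contributes
$$-8\pi\rho^2\big\langle(35t_1^3t_2+29t_1^2t_2^2+6t_1t_2^3)/\Delta^2\big\rangle=\tfrac{22\pi}{18}\rho^2.$$
The total is $53\pi\rho^2/18$. ∎

### H. Proof of Theorem 4

If $\nu_0\le0$, then Lemma 2 applies from $x_0$. Suppose instead that $\nu_0>0$. The choice $A=-2w$ gives $\hat q=q_0$ and is feasible, so the minimizer has $A=O(h)$. The rescaled acceleration is then $A+O(h^2)$ throughout the first period. It follows that
$$v_1=O(1),\qquad q_1=\hat q+O(h^2),\qquad \nu_1=\nu_0+n\cdot A+O(h^2).$$
The constraint gives $s(\hat q)\ge0$ and $\nu_0+n\cdot A/2\le O(h^2)$. Thus $s(q_1)\ge-O(h^2)$ and $\nu_1\le-\nu_0+O(h^2)\le O(h^2)$, so Lemma 2 applies from $x_1$.

Let $\mathcal E=\tfrac12v^\top Dv+P(q)$. Choose $\mathcal E^*$ above the energy of these starting states and of all states with $s\ge-1$ and $|v|\le2$. Choose $V^*$ above all speeds with $s\ge-1$ and $\mathcal E\le\mathcal E^*$. By Lemma 2, it suffices to show that $\mathcal E\le\mathcal E^*$ is preserved.

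If $|v|\le1$, then $|v^+|\le2$ for small $h$, because $u=O(1)$.

Suppose $1<|v|\le V^*$. The torque is constant over the period, so
$$\mathcal E^+-\mathcal E=u\cdot(q^+-q).$$
The program is convex and strictly feasible. Since $W=B$, its optimality conditions and (2) give $u=-\hat\lambda\,n(\hat q)$ with $\hat\lambda\ge0$. If $\hat\lambda>0$, the constraint is active, and strong convexity of $b$ gives
$$n(\hat q)\cdot(\hat q-q)\ge b(\hat q)-b(q)+c|\hat q-q|^2=\alpha hs(q)+c|\hat q-q|^2\ge ch^2-O(h^3).$$
As $q^+-\hat q=O(h^3)$, we have $n(\hat q)\cdot(q^+-q)>0$ for small $h$. Hence $\mathcal E^+\le\mathcal E$. ∎
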